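# The Price of Client-Specific Learning Rates in FedAgg: Round Complexity of the Mean-Field Terms for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedAgg moves every client along the average of all local gradients, gives each client its own learning rate, and precomputes the averages for all $L$ local epochs. We study how many communication rounds this precomputation needs. Losses are convex, $\beta$-smooth and Lipschitz, the dimension is unrestricted, the rates are prescribed in $[1/(2\beta),1/\beta]$, and the normalized accuracy satisfies $e^{-L}\le\epsilon\le L^{-3}$. For a fixed number of clients, we determine the round complexity of every individual schedule up to a factor $O(\ln^{3/2}L)$, in terms of a total-variation denoising functional of the relative rates. If the relative rates have mismatch at most $\theta$ and total variation at most $V$, the worst case is
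$$\Theta\Big(\sqrt{L\ln(1/\epsilon)}+\min\{\sqrt\theta\,L,\ V^{1/3}L^{2/3}\}\Big).$$
At inverse-polynomial accuracy, letting one of two clients halve its rate linearly raises the cost from about $\sqrt L$ to $\Theta(L^{2/3})$. The same decay can amplify a perturbation of the global model by $\exp(\Theta(L^{1/3}))$ within one global iteration. The lower bounds hold for randomized protocols with unrestricted messages and any dimension-independent number of local first-order queries.

## I. Introduction

Federated learning saves communication by running many local epochs between aggregations [2]. Yuan and Wang [1] propose FedAgg, which changes the local update in two ways. Each client steps along the *aggregated* gradient of all clients, and each uses its own learning rate in each epoch.

Clients cannot observe the aggregated gradient during local training, so its whole trajectory is computed beforehand as a "mean-field term". The stated cost is linear in the number $J$ of fixed-point iterations, each of which is a communication round. Appendix B of [1] argues for a contraction factor independent of $L$, which would make $J$ logarithmic.

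Running the epochs one at a time takes $L$ rounds, so precomputation saves rounds only if $J<L$. With a common constant rate and quadratic losses, polynomial approximation gives $O(\sqrt{L\ln(1/\epsilon)})$ rounds [7]. We show that the two features of FedAgg interfere: small or slow differences between the clients' rates can make the aggregated gradients polynomially harder to compute, by any first-order protocol.

In the setting of the abstract, our contributions are as follows.

- *A characterization for every schedule.* We define an explicit quantity $R(\eta,\epsilon)$ and prove that the optimal number of rounds lies between $c_NR$ and $CR\ln^{3/2}L$, where $N$ is the number of clients.
- *Tight laws for mismatch and variation.* We determine the worst case over schedules of given mismatch and variation up to absolute constants. The exponent $2/3$ appears for a single linear decay. Rates that stay within any fixed percentage of each other can require $\Omega(L)$ rounds.
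- *Instability on convex losses.* We show that the worst-case sensitivity of one global iteration is $\exp(\Theta(\min\{\theta L,V^{2/3}L^{1/3}\}))$, up to factors polynomial in $L$. This drives the lower bounds.

Section II reviews related work, and Section III states the model and results. Section IV gives the lower-bound construction, and Section V analyzes a matching protocol. Section VI derives the main theorems, and Section VII concludes.

## II. Related Work

### A. Lower Bounds on Communication

Arjevani and Shamir [3] split a quadratic chain between two machines so that each round reveals one link. Woodworth and Srebro [4], Woodworth *et al.* [5] and Carmon *et al.* [6] use flat regions and random rotations to handle randomized algorithms. We use these devices, together with Nesterov's smoothing [19]. Those bounds concern finding a minimizer or stationary point, whereas our target is a prescribed trajectory.

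### B. Parallel Computation of Trajectories

Sachdeva and Vishnoi [7] survey the approximation of $x^L$ in degree $O(\sqrt{L\ln(1/\epsilon)})$. Araújo *et al.* [8] apply multigrid in time to gradient methods. Gonzalez [9] relates the speed of parallel fixed-point solvers to the stability of the dynamics, and Anari *et al.* [10] use Picard iteration for sampling.

Our protocol adapts the triple momentum method of Van Scoy *et al.* [11], whose composite form is due to Upadhyaya *et al.* [12]. Its analysis uses weighted quadratic inequalities in the manner of Lessard *et al.* [13].

### C. Unequal Learning Rates and Stability

Nedić *et al.* [16] prove convergence of gradient tracking with uncoordinated constant stepsizes. Wang *et al.* [17] show that unequal local progress biases federated averaging. Hardt *et al.* [14] derive stability from the nonexpansiveness of convex gradient steps.

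The closest precedent for our instability result is Attia and Koren [15], who show that Nesterov's method can be exponentially unstable on a convex function. As in their work, our losses change curvature as the trajectory advances. FedAgg has no momentum, and its instability comes from the relative rates alone.

The square-root term in our results is the familiar one. What is new, to our knowledge, is the dependence on the schedule, in both the lower and the upper bounds.

## III. System Model and Problem Formulation

### A. Federated Learning with Aggregated Gradients

We consider one global iteration with $N\ge2$ clients and $L\ge8$ epochs. All clients start at $w_{i,0}=\bar w\in\mathbb R^d$. The update [1, Eq. (9)] is
$$w_{i,l+1}=w_{i,l}-\eta_{i,l}\phi_l,\qquad \phi_l=\frac1N\sum_{j=1}^N\nabla F_j(w_{j,l}),\qquad 0\le l<L. \tag{1}$$
The vectors $\phi_l$ are the first mean-field term of [1]. The second, the average model, is a known linear function of them. We rescale so that the smoothness and Lipschitz constants are 1.

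**Assumption 1.** Each $F_i$ is convex and 1-smooth, and $\|\nabla F_i\|\le1$.

**Assumption 2.** The schedule $\eta=(\eta_{i,l})$ is given, with $\eta_{i,l}\in[\frac12,1]$. The accuracy satisfies $e^{-L}\le\epsilon\le L^{-3}$.

**Remark 1.** We treat the rates as input because the selection rule in [1] degenerates at an exact fixed point. For a weight $\alpha>0$, all clients minimize the same strictly convex cost [1, Eq. (13)] from the same start. Their models therefore equal the average model, and [1, Eq. (15)] returns zero rates. The convergence theorems of [1] depend on the rates only through positive upper and lower bounds. Its Theorems 4 and 5 are informative only for rates $O(1/L)$, while we study rates of order one.

### B. Problem Formulation

**Definition 1 (Protocol).** A protocol has $J\ge1$ rounds, knows $\eta$ and $\bar w$, and may be randomized. In a round, each client queries the value and gradient of its own loss at adaptively chosen points. All clients then share everything they have seen. The number of queries is arbitrary but bounded independently of $d$.

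We write $J^*(\eta,\epsilon)$ for the least $J$ such that some protocol outputs estimates with $\max_l\|\hat\phi_l-\phi_l\|\le\epsilon$ with probability at least $1/2$, for every $d$ and all losses satisfying Assumption 1.

The *relative rates* are $r_{i,l}=\eta_{i,l}/\max_j\eta_{j,l}$. Let $\mathcal S(\theta,V)$ be the set of schedules with
$$\max_{i,l}(1-r_{i,l})\le\theta,\qquad \sum_l\|r_{l+1}-r_l\|_\infty\le V.$$

**Definition 2 (Calm intervals).** For an interval $I$ of epochs, set
$$K_r(I)=\min_\sigma\Big\{\Big(\sum_{l\in I}\|r_l-\sigma_l\|_\infty^2\Big)^{1/2}+\sum_{l,l+1\in I}\|\sigma_{l+1}-\sigma_l\|_\infty\Big\},\qquad \omega_r(I)=\sqrt{|I|}\,K_r(I).$$
Call $I$ *calm* if $\omega_r(I)\le1$. Let $M_t$ be the least number of calm intervals that partition $\{t,\dots,L-1\}$, with $M_L=0$. Define
$$R(\eta,\epsilon)=\max_{1\le t\le L}\sqrt{t\,\big(M_t+\ln(1/\epsilon)\big)}.$$

The functional $K$ is a form of total-variation denoising [18], and we use the same notation for other sequences. Restricting a minimizer and applying Cauchy–Schwarz gives, for disjoint subintervals $I_k$ of $I$,
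$$\sum_k\omega(I_k)\le\omega(I). \tag{2}$$
Subintervals of calm intervals are thus calm. Single epochs are calm too, so $M_{t+1}\le M_t\le M_{t+1}+1$.

For a scalar sequence $q$, the functional $K_q$ is the infimal convolution of two support functions. It is therefore the support function of the intersection:
$$K_q(I)=\max\Big\{\sum_{l\in I}q_l\chi_l:\ \sum\chi_l^2\le1,\ \sum\chi_l=0,\ \text{all partial sums of }\chi\text{ lie in }[-1,1]\Big\}. \tag{3}$$

### C. Main Results

Assumptions 1 and 2 are in force throughout. In the theorems, $c,C>0$ and the constants in $\Theta(\cdot)$ are absolute, and $c_N>0$ depends only on $N$.

**Theorem 1 (Every Schedule).** For every schedule $\eta$,
$$c_N\,R(\eta,\epsilon)\le J^*(\eta,\epsilon)\le C\,R(\eta,\epsilon)\ln^{3/2}L.$$

**Theorem 2 (Mismatch and Variation).** For $0\le\theta\le\frac12$ and $V\ge0$,
$$\max_{\eta\in\mathcal S(\theta,V)}J^*(\eta,\epsilon)=\Theta\Big(\sqrt{L\ln(1/\epsilon)}+\min\{\sqrt\theta\,L,\ V^{1/3}L^{2/3}\}\Big).$$
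For the two-client *linear decay* $\eta_{1,l}=1$, $\eta_{2,l}=1-l/(2L)$, we have $J^*=\Theta(\sqrt{L\ln(1/\epsilon)}+L^{2/3})$.

**Theorem 3 (Sensitivity).** Let $\Lambda(\eta)$ be the supremum, over dimensions and losses, of the Lipschitz constant of $\bar w\mapsto\frac1N\sum_iw_{i,L}$. For $\theta,V$ as above, put $A=\min\{\theta L,V^{2/3}L^{1/3}\}$. Then
$$cL^{-1/4}e^{cA}\le\sup_{\eta\in\mathcal S(\theta,V)}\Lambda(\eta)\le C\sqrt L\,e^{CA}.$$
For the linear decay, $\Lambda=\exp(\Theta(L^{1/3}))$ as $L\to\infty$.

The formula for $R$ reflects the construction. In the first $t$ epochs, a signal passes between clients $J$ times and shrinks to $e^{-O(J^2/t)}$. The remaining epochs amplify it by about $e^{\Omega(M_t)}$. When $J^2\ll tM_t$, the signal affects the answer but cannot be found in $J$ rounds.

## IV. Analysis of the Lower Bound

### A. Reduction to a Steering Problem

Fix disjoint nonempty groups of clients $G_1,G_2$, such that all members of $G_j$ have the same schedule $\eta^{(j)}$. Let $q_l=\eta_l^{(2)}/\eta_l^{(1)}\in[\frac12,2]$. Fix $B\ge5N/\min_j|G_j|$, so that $B\ge10$.

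**Definition 3 (Plan).** The groups hold vectors $x$ and $y$, both initially zero. In epoch $l$ they choose *moves* $h'$ and $h''$ of norm at most 2, and
$$x\leftarrow x+h'+h'',\qquad y\leftarrow y+q_l(h'+h'').$$
In epoch 0, $h'=e_1$ and $h''=0$. All later moves must be *admissible*:
$$-\langle h',x\rangle\ge B\|h'\|^2,\qquad -\langle h'',y\rangle\ge B\|h''\|^2. \tag{4}$$
*Link* $k$ is the pair of coordinates $\{k,k+1\}$, and each link is owned by one group. Every move is supported on a single coordinate or on a link owned by the group making it.

**Lemma 1 (Realization).** Suppose that ownership changes at least $J$ times along links $1,\dots,2J$ of a plan, and that the plan ends with $x_k>128BL^2\epsilon$ for some $k>2J$. Then $J^*(\eta,\epsilon)>J$.

The proof is in the Appendix. It turns a plan into fixed convex losses that do not depend on the epoch. Below, unspecified moves are zero, and a coordinate is *fresh* if no move has involved it yet.

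### B. Amplification

Amplification alternates two operations. The first takes group 1 on a round trip in a fresh coordinate. Because the ratio $q_l$ varies, group 2 does not return to its starting value.

**Lemma 2 (Conversion).** Suppose that $x_k=X>0$ and coordinate $k+1$ is fresh at the start of an interval $I$. For any $0\le a\le XK_q(I)/(8B)$, admissible moves of group 1 on link $k$, of norm at most $X$, end $I$ with $x_{k+1}=0$ and $y_{k+1}=a$.

*Proof.* Put $\lambda=X/(8B)$. By (3), there is a feasible $\chi$ with $\lambda\sum q_l\chi_l=a$. Number the epochs of $I$ from 1, and let $P_j$ be the partial sums of $\chi$. Move so that after $j$ epochs $x_{k+1}=\lambda P_j$ and $x_k=X_j>0$, where
$$X_j^2=X^2-\lambda^2P_j^2-4B\lambda^2\sum_{i\le j}\chi_i^2\ \ge\ X^2/4.$$
Then $|X_j-X_{j-1}|\le(4B+2)\lambda^2|\chi_j|/X\le\lambda|\chi_j|$, so $\|h'\|^2\le2\lambda^2\chi_j^2$. Consequently
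$$-2\langle h',x\rangle\ge\|x\|^2-\|x+h'\|^2=4B\lambda^2\chi_j^2\ge2B\|h'\|^2.$$
The final values follow from $\sum\chi_l=0$ and the choice of $\chi$. ∎

The second operation uses the resulting disagreement. The groups push against each other in almost opposite directions. The disagreement is preserved, and the net force moves both groups along a fresh coordinate.

**Lemma 3 (Pumping).** Suppose that $x_k=0$, $y_k=a>0$, and coordinate $k+1$ is fresh. Let group 2 own link $k$. In any $W\ge1$ epochs, admissible moves of norm at most $a/B$ reach
$$x_{k+1}\ge a\max\Big\{\frac1{2B},\ \frac{\sqrt W}{2B^{3/2}}\Big\},$$
and all increments of coordinate $k+1$ are nonnegative.

*Proof.* By homogeneity, take $a=1$. Put $b=1/(2B)$ and $b'=b/B$. The first move is $h''=b(e_{k+1}-e_k)$, which satisfies (4) with equality. Write $X=x_{k+1}$. We now have
$$x_k=-b,\qquad y_k\ge1-2b,\qquad X\ge b,\qquad y_{k+1}\le2X.$$
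In each later epoch, use
$$h'=b'e_k,\qquad h''=-b'e_k+(bb'/X)\,e_{k+1}.$$
Their sum is a positive multiple of $e_{k+1}$, so the four relations persist. The moves are admissible because $-\langle h',x\rangle=bb'=B\|h'\|^2$ and
$$-\langle h'',y\rangle\ge b'(1-4b)\ge2bb'=2Bb'^2\ge B\|h''\|^2.$$
Every epoch, including the first, increases $X^2$ by at least $bb'=1/(4B^3)$. ∎

**Proposition 1 (Amplification).** Let $I_1<\dots<I_n$ be disjoint intervals with $\omega_q(I_j)\ge16eB^{5/2}$. Suppose that before them $x_k=X>0$ and all later coordinates are fresh. Then the plan can be continued so that some coordinate of $x$ with index at least $k$ ends at a value of at least
$$\min\{1,\ Xe^{(n-1)/2}L^{-1/4}\}.$$

*Proof.* We may assume $n\ge2$, and we stop whenever the current value $X$ is at least 1. While $X<1$, *cycle* $j$ applies Lemma 2 on $I_j$ with $a=\min\{2B,XK_q(I_j)/(8B)\}$, and then Lemma 3 on $I_{j+1}$. All its moves have norm at most 2. The cycle either reaches 1 or multiplies $X$ by at least
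$$\frac{K_q(I_j)\sqrt{|I_{j+1}|}}{16B^{5/2}}\ge e\sqrt{|I_{j+1}|/|I_j|}.$$
The product of the right-hand sides over $1\le j<n$ is at least $e^{n-1}L^{-1/2}$. Cycles of the same parity use disjoint intervals. Run the parity with the larger product. ∎

### C. Passing a Signal Between the Groups

**Lemma 4 (Relay).** Let $m\ge8B$ be an integer. In the first $1+2Jm\le L$ epochs, a plan can reach $x_{2J+1}\ge\frac18e^{-40BJ/m}$, with all later coordinates fresh and with at least $J$ changes of ownership along links $1,\dots,2J$.

*Proof.* We first describe one link. Set $\psi=\pi/(2m)$ and $\nu=4B\psi^2\le\psi$. Consider the spiral
$$z_j=(1-\nu)^j(\cos j\psi,\ \sin j\psi),\qquad 0\le j\le m.$$
Its increments $\Delta_j=z_{j+1}-z_j$ satisfy $-\langle\Delta_j,z_j\rangle\ge\nu\|z_j\|^2$ and $\|\Delta_j\|^2\le(\nu^2+\psi^2)\|z_j\|^2$. Hence
$$-\langle\Delta_j,z_j\rangle\ge2B\|\Delta_j\|^2. \tag{5}$$
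The second coordinate of $z_j$ is log-concave in $j$. Stop at its maximum $\Pi$ and stay idle afterwards. Its increments $p_j$ are then nonnegative, and $1\ge\Pi\ge(1-\nu)^m\ge e^{-20B/m}$.

Suppose a group's vector has $k$th coordinate at least $Z\in(0,2]$, and coordinate $k+1$ is fresh. That group can displace its own vector by $Z\Delta_j$ on link $k$, using the move $Z\Delta_j$ for group 1 or $Z\Delta_j/q_l$ for group 2. These moves have norm at most 2. They are admissible by (5) and $q_l\ge\frac12$. Any excess over $Z$ only helps, since the first coordinate of $\Delta_j$ is nonpositive.

After epoch 0, take $2J$ consecutive windows of $m$ epochs, and use link $k$ in window $k$. Let $\bar q_k$ be the average of $q$ over window $k$ with weights $p_j/\Pi$, and let $\bar q_0=q_0$. We maintain
$$x_{k+1}\ge\alpha_k,\qquad y_{k+1}\ge\bar q_k\alpha_k$$
after window $k$, starting from $\alpha_0=1$.

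- If group 1 owns link $k$, take $Z=\alpha_{k-1}$. Then $x_{k+1}=\Pi Z$ and $y_{k+1}=\bar q_k\Pi Z$. Put $\rho_k=1$.
- If group 2 owns it, take $Z=\bar q_{k-1}\alpha_{k-1}$. Then $y_{k+1}=\Pi Z$, and $x_{k+1}\ge\Pi Z/\bar q_k$ by Jensen's inequality. Put $\rho_k=\bar q_{k-1}/\bar q_k$.

In both cases we may take $\alpha_k=\min\{1,\Pi\rho_k\alpha_{k-1}\}$.

From each pair of links $\{2j-1,2j\}$, give group 2 the one with the larger ratio $\bar q_{k-1}/\bar q_k$, and give group 1 the other. Ownership changes within every pair, and
$$\rho_{2j-1}\rho_{2j}\ge(\bar q_{2j-2}/\bar q_{2j})^{1/2}.$$
A product $\rho_k\cdots\rho_{2J}$ consists of complete pairs, which telescope to at least $\frac12$, and at most one further factor, which is at least $\frac14$. Starting from the last index with $\alpha_k=1$, we obtain $\alpha_{2J}\ge\Pi^{2J}/8$. ∎

### D. The Lower Bound for Two Groups

**Proposition 2.** Suppose that $\{t,\dots,L-1\}$ contains $M\ge0$ disjoint intervals with $\omega_q\ge\omega_0>0$. There is $c_0=c_0(B,\omega_0)>0$ such that
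$$J^*(\eta,\epsilon)\ge c_0\min\Big\{t,\ \sqrt{t\,(M+\ln(1/\epsilon))}\Big\}.$$

*Proof.* By (2), merging consecutive intervals gives $n=\lfloor M/\lceil16eB^{5/2}/\omega_0\rceil\rfloor$ intervals as in Proposition 1. Let $J\ge1$ be an integer not exceeding the claimed bound. For small $c_0$,
$$t\ge32BJ,\qquad 160BJ^2/t\le n/2+\tfrac18\ln(1/\epsilon).$$
Apply Lemma 4 with $m=\lfloor(t-1)/(2J)\rfloor\ge t/(4J)$, and then Proposition 1. A coordinate beyond $2J$ ends at a value
$$X\ge\tfrac1{16}\epsilon^{1/8}L^{-1/4}\ge\tfrac1{16}L^{3/8}\cdot L^2\epsilon,$$
where we used $\epsilon\le L^{-3}$. Since $1\le J\le c_0L$, a small $c_0$ forces $L^{3/8}>2048B$. Lemma 1 now gives $J^*>J$. ∎

## V. Convergence Analysis of a Matching Protocol

In this section we work on an interval of $L'\le L$ epochs, numbered from 0, with arbitrary known initial local models. A bar denotes the average over clients. We separate (1) into the relations $g_{i,l}=\nabla F_i(w_{i,l})$ and the linear recursion
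$$w_{i,l+1}=w_{i,l}-\eta_{i,l}\bar g_l. \tag{6}$$

### A. An Energy Inequality

A *fit* is a choice of $\sigma_l\in[\frac12,1]^N$ and $s_l\in[1,\sqrt L]$ for $0\le l\le L'$. Its *cost* is $D=\sum_{l<L'}(s_l^{-2}+\ln\kappa_l)$, where
$$\kappa_l=\big(1+12s_l^2\|r_l-\sigma_l\|_\infty^2\big)\big(1+2s_l\|\sigma_{l+1}-\sigma_l\|_\infty\big)^2\max\{1,s_{l+1}/s_l\}^2.$$

**Lemma 5 (Fits).** A schedule in $\mathcal S(\theta,V)$ has a fit with $D\le1+13A$. An interval partitioned into $M$ calm intervals has a fit with $D\le CM\ln L$.

*Proof.* The choice $\sigma_{i,l}=1$, $s_l^2=\min\{L,1/\theta\}$ gives $D\le1+13\theta L$. If $V\le L$, the choice $\sigma_l=r_l$ (repeating the last value) and $s_l=\min\{\sqrt L,(L/V)^{1/3}\}$ gives $D\le1+5V^{2/3}L^{1/3}$. If $V>L$, then $A=\theta L$.

On a calm interval $I$, take $s_l=\sqrt{|I|}$ and a minimizer from Definition 2, clipped to $[\frac12,1]$. The interval contributes at most $1+12+4$, and the transition to the next interval contributes $O(\ln L)$. ∎

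For $\mu\ge0$, define $Q_\mu(w,g)=\frac43\|g\|^2-2\langle w,g\rangle-\mu\|w\|^2$.

**Lemma 6 (Energy).** Suppose there is a fit of cost $D$.

(a) There are weights $m_{i,l}\in[\frac12e^{-D-\mu L'},2]$ such that $\sum_{i,l}m_{i,l}Q_\mu(w_{i,l},g_{i,l})\ge0$ for every solution of (6) with zero initial models.

(b) Along two runs of (1) with the same losses, the root-mean-square distance between corresponding local models grows by a factor of at most $2\sqrt L\,e^{D/2}$.

*Proof.* For a tuple $z=(z_i)$, define
$$|z|_s^2=\|\bar z\|^2+\frac{s^2}N\sum_i\|z_i-\bar z\|^2.$$
Then $|z|_1$ is the root-mean-square norm, and $|z|_1\le|z|_s\le s|z|_1$.

Fix an epoch and drop its index. Put $\hat\eta=\max_i\eta_i$, $z_i=w_i/\sigma_i$ and $H_i=\hat\eta g_i$, and set
$$\mathcal E=|z|_s^2,\qquad S=\frac1N\sum_i\frac{\hat\eta}{\sigma_i}Q_\mu(w_i,g_i).$$
Since $\hat\eta\sigma_i\le1$, we have $S\ge\frac1N\sum_iQ_\mu(z_i,H_i)$. Split $z$ and $H$ into means and deviations, and complete the square in the deviations. This gives
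$$S\ge\tfrac43\|\bar H\|^2-2\langle\bar z,\bar H\rangle-(s^{-2}+\mu)\mathcal E.$$
With $b=1+s^{-2}+\mu$, this reads
$$|z-\bar H|_s^2+\tfrac13\|\bar H\|^2\le b\,\mathcal E+S. \tag{7}$$

By (6), $w_{i,l+1}/\sigma_i=z_i-\bar H-(r_i/\sigma_i-1)\bar H$. The $|\cdot|_s$ norm of this tuple is at most $|z-\bar H|_s+2s\|r-\sigma\|_\infty\|\bar H\|$. Replacing $\sigma_l$ by $\sigma_{l+1}$ multiplies the norm by at most $1+2s\|\sigma_{l+1}-\sigma_l\|_\infty$. Replacing $s_l$ by $s_{l+1}$ multiplies it by at most $\max\{1,s_{l+1}/s_l\}$. Cauchy–Schwarz and (7) therefore yield
$$\mathcal E_{l+1}\le\kappa_l(b_l\mathcal E_l+S_l). \tag{8}$$

For (a), put $m_l=\prod_{k<l}(\kappa_kb_k)^{-1}$. Multiplying (8) by $m_{l+1}$ and summing gives $\sum_l(m_l/b_l)S_l\ge0$. The weights $m_{i,l}=m_l\hat\eta_l/(b_l\sigma_{i,l})$ lie in the stated range.

For (b), apply (8) with $\mu=0$ to the difference of the runs. Cocoercivity of $\nabla F_i$ gives $S_l\le0$. Hence $|w_l|_1^2\le\mathcal E_l\le e^D\mathcal E_0\le4Le^D|w_0|_1^2$. ∎

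### B. The Protocol

Like the precomputation in [1], the following protocol uses one gradient per client and epoch in each round. Only its parameter $\tau$ depends on the fit.

**Algorithm 1: Accelerated precomputation, with $0<\tau\le\frac12$.** All variables carry indices $(i,l)$.

1. In round 1, set $y=\hat w=w_{i,0}$, $\hat g=0$ and $a=y-\nabla F_i(y)$.
2. In each later round, client $i$ computes, for all $l$ and in this order,
$$v=\tau\hat w+(1-\tau)\hat g,\quad y=(1-\tau)a+v,\quad a=y-\nabla F_i(y),\quad u=v-2\nabla F_i(y).$$
3. At the end of that round, the server starts from $\hat w_{i,0}=w_{i,0}$ and computes, for $l=0,\dots,L'-1$,
$$\hat g_{i,l}=\frac{\tau\hat w_{i,l}-u_{i,l}}{1+\tau},\qquad \hat\phi_l=\frac1N\sum_i\hat g_{i,l},\qquad \hat w_{i,l+1}=\hat w_{i,l}-\eta_{i,l}\hat\phi_l.$$

**Proposition 3.** Given a fit of cost $D$ and any $0<\epsilon'\le1$, accuracy $\epsilon'$ is attained deterministically in $O\big(\sqrt{L'(D+\ln(L/\epsilon'))}\big)$ rounds.

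*Proof.* Put $T=D+\ln(L/\epsilon')$. If $T>L'$, run (1) directly. Otherwise run Algorithm 1 with $\tau=\frac12\sqrt{T/L'}$.

The true trajectory $(w,g)$ is a fixed point, with $y=\hat w=w$, $\hat g=g$ and $a=w-g$. From now on, each variable denotes its deviation from this fixed point. The deviations obey the same updates, with $F_i$ replaced by
$$f(y)=F_i(w_{i,l}+y)-F_i(w_{i,l})-\langle g_{i,l},y\rangle.$$
This function is convex and 1-smooth, with minimum $f(0)=0$. Thus $E=f(y)-\frac12\|\nabla f(y)\|^2\ge0$.

*Client step.* Use primes for new values, and write $g'=\nabla f(y')$. The standard inequality
$$f(y)\ge f(y')+\langle g',y-y'\rangle+\tfrac12\|\nabla f(y)-g'\|^2$$
rearranges to $E\ge E'+\langle g',a-a'\rangle$. With $0$ in place of $y$, it gives $0\ge E'-\langle g',a'\rangle$. Combine these with weights $1-\tau$ and $\tau$. Since $(1-\tau)a-a'=g'-v$, we obtain
$$4E'+\|u'\|^2\le4(1-\tau)E+\|v\|^2. \tag{9}$$

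*Server step.* After each round, $(\hat w,\hat g)$ solves (6) with zero initial models, and $u=\tau\hat w-(1+\tau)\hat g$. For round 1, this equation defines $u$. Let $v$ be the value used in the next round, and put $k=(1-\tau)(2+\tau)\ge1$. Expanding gives
$$(1-\tau)\|u\|^2-\|v\|^2=\tau k\Big[\frac{3+\tau}{2+\tau}\|\hat g\|^2-2\langle\hat w,\hat g\rangle-\frac{\tau^2}k\|\hat w\|^2\Big].$$
The bracket is at least $Q_{\tau^2}(\hat w,\hat g)+\frac1{15}\|\hat g\|^2$. Take the weights of Lemma 6(a) with $\mu=\tau^2$, and write $\|u\|_m^2=\frac1N\sum m_{i,l}\|u_{i,l}\|^2$. Then
$$\|v\|_m^2+\tfrac\tau{15}\|\hat g\|_m^2\le(1-\tau)\|u\|_m^2. \tag{10}$$

By (9) and (10), the potential $\frac1N\sum m_{i,l}(4E_{i,l}+\|u_{i,l}\|^2)$ contracts by $1-\tau$ in each round. After round 1 we have $E\le L^2/2$ and $\|u\|\le2L$, so the potential is at most $12L^3$. After $J$ rounds, (10) bounds the squared error of every $\hat\phi_l$ by
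$$360\,L^3\tau^{-1}\exp(D+\tau^2L'-\tau J).$$
Hence $J=O(T/\tau)=O(\sqrt{L'T})$ suffices. ∎

## VI. Application to Learning-Rate Schedules

### A. Arbitrary Schedules: Proof of Theorem 1

*Lower bound.* Let $t$ attain the maximum defining $R$, and put $T_t=M_t+\ln(1/\epsilon)$. If $2t\le L$, then $2t(T_t-t)\le2tT_{2t}\le tT_t$, so $T_t\le2t$. Otherwise $T_t\le2L\le4t$. In both cases $R\le2t$.

In a minimal calm partition of $\{t,\dots,L-1\}$, the union of two neighbors is not calm. This gives $\lfloor M_t/2\rfloor$ disjoint intervals with $\omega_r>1$.

Let $q^i_l=\eta_{i,l}/\eta_{1,l}$. The map $q\mapsto q/\max_iq^i$ is 4-Lipschitz on $[\frac12,2]^N$ in the maximum norm. Applying it to clipped minimizers for the scalar sequences $q^i$ shows that $\omega_r\le4\sum_i\omega_{q^i}$. Hence some client $i\ne1$ has $\omega_{q^i}\ge1/(4N)$ on at least $\lfloor M_t/2\rfloor/N$ of the intervals. Apply Proposition 2 with $G_1=\{1\}$, $G_2=\{i\}$ and $B=5N$.

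*Upper bound.* Let $I_j=\{t:2^j\le M_t<2^{j+1}\}$. The nonempty sets $I_j$ are $O(\ln L)$ intervals that partition the epochs. By Lemma 5, the epochs from the start of $I_j$ onward have a fit of cost $D_j\le C2^j\ln L$.

Process the intervals in time order, starting each from the local models computed so far. On $I_j$, apply Proposition 3 with
$$\epsilon_j=\epsilon\,e^{-D_j/2}/(2L^{5/2}).$$
This perturbs the models at the end of $I_j$ by at most $L\epsilon_j$. By Lemma 6(b) and smoothness, it changes every later $\phi_l$ by at most $\epsilon/L$. There are at most $L$ intervals, so the total error is at most $\epsilon$.

If $t$ is the last epoch of $I_j$, then $|I_j|2^j\le(t+1)(M_{t+1}+1)\le R^2$. Also $L\ln(1/\epsilon)\le R^2$. Each interval therefore takes $O(R\sqrt{\ln L})$ rounds. ∎

### B. Square Waves and Linear Decay: Proof of Theorem 2

Note that $\sqrt{LA}=\min\{\sqrt\theta L,V^{1/3}L^{2/3}\}$. The upper bounds follow from Lemma 5 and Proposition 3, since the linear decay belongs to $\mathcal S(\frac12,\frac12)$.

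For the lower bound, split the clients as evenly as possible into two groups, so that $B=15$ is allowed. Group 1 uses rate 1. If $A=0$, so does group 2, and we take $M=0$.

Otherwise, let $P$ be the least even integer with $P^2\ge L/A$. Since $A\le L/2$, we have $P^2\le9L/A$. Group 2 alternates between the rates $1$ and $1-P^{-2}$, switching every $P$ epochs. The mismatch is at most $P^{-2}\le\theta$, and the variation is at most $L/P^3\le V$.

On an aligned block of $P^2$ epochs, use $\chi_l=1/P$ in (3) where $q_l=1$, and $\chi_l=-1/P$ elsewhere. This gives $K_q\ge1/(2P)$, so $\omega_q\ge\frac12$. The second half of the epochs contains at least $cA-2$ such blocks. Proposition 2 with $t=\lceil L/2\rceil$ proves the claim, because $A+\ln(1/\epsilon)\le2L$.

For the linear decay, let $W\ge4$ be the least even integer with $W\ge L^{2/3}$. On a block of $W$ epochs, take $\chi_l=2/W$ on the first half and $\chi_l=-2/W$ on the second. Then $K_q\ge W/(4L)$, so $\omega_q\ge\frac14$. The second half of the epochs contains at least $cL^{1/3}-1$ such blocks, and Proposition 2 applies again. ∎

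### C. Sensitivity: Proof of Theorem 3

The upper bounds follow from Lemmas 5 and 6(b).

For the lower bounds, merge the blocks of Section VI-B using (2). This gives $n\ge cA-1$ intervals as in Proposition 1, or $n\ge cL^{1/3}-1$ for the linear decay. Put $X_0=e^{-(n-1)/2}L^{1/4}$. It suffices to show that $\Lambda\ge1/(2X_0)$. If $X_0\ge1$, zero losses show this.

Otherwise, start all clients at $X_0e_1$, omit the special move of epoch 0, and run the cycles of Proposition 1. The last coordinate used reaches at least 1 for group 1. Its increments are nonnegative, so it reaches at least $\frac12$ for group 2.

Steps 1 and 2 of the Appendix realize a scaled copy of this run with losses satisfying Assumption 1. With the same losses, the run from the origin moves only in the clock coordinate, because every epoch loss vanishes near zero. The ratio of the final distance to the initial distance is at least $1/(2X_0)$. ∎

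**Remark 2.** Quadratic losses cannot show this instability. For convex 1-smooth quadratics, $\phi_{l+1}=(I-\frac1N\sum_i\eta_{i,l}\nabla^2F_i)\phi_l$, so one global iteration is $(L+1)$-Lipschitz under every schedule.

## VII. Conclusion

For convex losses and prescribed rates of order $1/\beta$, the number of rounds needed to compute FedAgg's mean-field terms to high accuracy is governed by how the relative rates change over time. Constant differences between clients and a common time-varying factor leave the order of the cost unchanged. One linear decay raises the exponent of $L$ from $1/2$ to $2/3$, and oscillations of fixed size can limit the saving to a constant factor.

Our lower bounds use high dimension and accuracy $\epsilon\le L^{-3}$. Coarser accuracy, and the sharp dependence on $N$ for an individual schedule, remain open.

## Appendix: Proof of Lemma 1

We use the following smoothed maximum. Let $f_1,\dots,f_p$ be convex, $\beta_0$-smooth and $\gamma$-Lipschitz. For $o,v\in\mathbb R^p$ and $\zeta>0$, define
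$$F(c,x)=\max_{\lambda}\Big\{\sum_j\lambda_j\big(f_j(x)+o_j-v_jc\big)-\langle v,\lambda\rangle^2-\frac\zeta2\|\lambda\|^2\Big\}, \tag{11}$$
where $\lambda$ ranges over the probability simplex. Then $F$ is convex and $\max\{\frac12,\beta_0+p\gamma^2/\zeta\}$-smooth. Its gradient is $(-\langle v,\lambda\rangle,\sum_j\lambda_j\nabla f_j(x))$ at the unique maximizer $\lambda$.

Convexity is immediate. For smoothness, note that replacing the maximizer $\lambda$ by a feasible $\lambda+\delta$ loses at least $\langle v,\delta\rangle^2+\frac\zeta2\|\delta\|^2$ at $(c,x)$. After a displacement $(\Delta c,\Delta x)$, it recovers at most $|\langle v,\delta\rangle\Delta c|+\sqrt p\,\gamma\|\delta\|\|\Delta x\|$. The net gain is at most $\Delta c^2/4+p\gamma^2\|\Delta x\|^2/(2\zeta)$. Adding the smoothness bound for $\sum_j\lambda_jf_j$ gives the required quadratic upper bound and identifies the gradient.

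**Step 1: Losses that depend on the epoch.** Put $\gamma=1/(64L)$ and scale the plan by $\gamma/B$. This preserves (4).

Suppose group $G_j$ is at $w$ and makes the move $h$ in epoch $l$. Assign its members the gradient $g=-Nh/(|G_j|\eta^{(1)}_l)$. Since $N/(|G_j|\eta_l^{(1)})\le2B/5$, we have $\|g\|\le\gamma$. For an admissible move, we also have $\langle g,w\rangle\ge\frac52\|g\|^2$. For such a move with $g\ne0$, give the members the loss
$$f_{i,l}(x)=\max_{0\le s\le1}\Big\{s\big(\langle g,x-w\rangle+2\|g\|^2\big)-s^2\|g\|^2\Big\}.$$
It is convex, $\frac12$-smooth and $\gamma$-Lipschitz, and its gradient at $w$ is $g$. It depends only on the coordinates in the support of $h$, and it vanishes near the origin.

For the special move of epoch 0, use $f_{i,0}(x)=\langle g,x\rangle$. All remaining losses are zero. With these epoch losses, (1) reproduces the scaled plan.

**Step 2: Fixed losses.** Add a clock coordinate $c$. Put $v_l=(2L-l)/(8L)$. For client $i$, define
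$$c_l=\sum_{k<l}\eta_{i,k}v_k,\qquad t_l=c_l+2v_l.$$
Then $t_{l+1}-t_l\ge\frac1{16}-\frac1{4L}\ge\frac1{32}$. Choose $o_l$ so that the lines $\ell_l(t)=o_l-v_lt$ and $\ell_{l+1}(t)$ cross at $(t_l+t_{l+1})/2$. Consecutive slopes differ by $1/(8L)$, so
$$\ell_l(t_l)-\ell_j(t_l)\ge\frac1{512L}\qquad(j\ne l).$$

Define $F_i$ by (11), using $f_{i,0},\dots,f_{i,L-1}$ and $\zeta=1/(1024L)$. It is convex, $\frac34$-smooth and $\frac12$-Lipschitz.

At $c=c_l$ and $\lambda=e_l$, the derivative of the objective in (11) with respect to $\lambda_j$ is $f_{i,j}(x)+\ell_j(t_l)-\zeta\mathbf 1_{j=l}$. If $\|x\|\le\gamma L$, then $|f_{i,j}(x)|\le\gamma^2L$. Since $2\gamma^2L+\zeta<1/(512L)$, the maximizer is $e_l$, and
$$\nabla F_i(c_l,x)=(-v_l,\nabla f_{i,l}(x)).$$
The clock component is the same for all clients. By induction, each client's clock equals its own $c_l$ in epoch $l$, and the other coordinates follow Step 1.

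**Step 3: Rotation and distant queries.** Let $n$ be the number of coordinates in the plan. Let $U\in\mathbb R^{d\times n}$ have uniformly random orthonormal columns $u_k$. For $z=(c,w)\in\mathbb R^{1+d}$, apply (11) with $v=o=0$ and $\zeta=8$ to the two functions
$$F_i(c,U^\top w)\qquad\text{and}\qquad\Psi(z)=\sqrt{4+\|z\|^2}-\Gamma.$$
The result $\hat F_i$ is convex, 1-smooth and 1-Lipschitz.

Choose $\Gamma$ so large that $F_i-\Psi>8$ on $\|z\|\le L$. There $\hat F_i=F_i-4$, so the trajectory from $\bar w=0$ is a rotated copy of that in Step 2. Since $F_i$ is $\frac12$-Lipschitz, there is a radius $Q$ beyond which $\hat F_i=\Psi-4$. Neither $\Gamma$ nor $Q$ depends on $d$ or $U$. The same choices work if some columns of $U$ are replaced by zero.

**Step 4: Information after $J$ rounds.** Let $1=k_0<k_1<\dots<k_J\le2J$ be the first links of successive runs of equal ownership. For client $i$ and round $j$, choose $k(i,j)\in\{k_{j-1},k_j\}$ to be a link not owned by a group containing $i$.

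Each $f_{i,l}$ involves either only coordinates up to $k(i,j)$, or only coordinates beyond it. There is $\xi>0$, independent of $d$, such that every loss of the second kind vanishes when its coordinates are less than $\xi$ in absolute value.

Consider an ideal execution, in which the answers to client $i$ in round $j$ are computed with the columns of $U$ beyond $k(i,j)$ replaced by zero. An ideal answer equals the true answer if the query has norm greater than $Q$, or if $|\langle u_k,w\rangle|<\xi$ for all $k>k(i,j)$.

In the ideal execution, the queries of client $i$ in round $j$ depend only on the protocol's randomness and the first $k(i,j)$ columns. Given these, each later column is uniform on a sphere in a subspace of dimension at least $d-n$. By Markov's inequality, a given query receives different true and ideal answers with probability at most $nQ^2/(\xi^2(d-n))$. The number of queries is bounded independently of $d$, so the two executions coincide with probability tending to 1 as $d\to\infty$.

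The scaled plan ends with $x_k>2L\epsilon$ for some $k>2J$. Hence, for some $l$ determined by the plan, the component of $\phi_l$ along $u_k$ exceeds $2\epsilon$ in absolute value. The ideal output $\hat\phi_l$ depends only on the protocol's randomness and the first $2J$ columns. If its norm exceeds 2, it is inaccurate. The probability that its norm is at most 2 and its component along $u_k$ is at least $\epsilon$ in absolute value is at most $4/(\epsilon^2(d-n))$.

The success probability, averaged over $U$, therefore tends to zero. For some $d$ and $U$, it is less than $1/2$. ∎
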